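\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\ts}{\theta^*}
\newcommand{\ds}{\delta^*}
\newcommand{\vt}{\vartheta}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Global Guarantees for Estimating the Centers and the Switching Rate of a Two-state Hidden Markov Model by EM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the transition law of a hidden Markov model is unknown, the available guarantee for EM is local and requires well-separated states [Yang et al.\ 2017]. We remove both restrictions for a signal that switches at an unknown rate between two unknown centers $\pm\ts\in\R^d$ and is observed in Gaussian white noise. At every signal-to-noise ratio, the population likelihood has no spurious local maximum. The basin of attraction of the truth is exactly a half space of centers, paired with any initial rate. The proof combines Stein's lemma with two maximum principles for the calibration error of a misspecified filter. For a finely sampled signal, we deduce that the ordinary Baum--Welch algorithm, from one small random start, attains the minimax rate up to a logarithmic factor.
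\end{abstract}

\section{Introduction}

The Baum--Welch algorithm \cite{Baum} for hidden Markov models predates the general formulation of EM \cite{DLR}, and it is still the usual way to fit them. Much more is known about EM when the labels are independent. For two symmetric Gaussian components, Balakrishnan et al.\ \cite{BWY} proved convergence from a ball around the truth, and Klusowski and Brinda \cite{KB} used Stein's lemma to replace the ball by a large piece of a half space. Convergence from the whole half space was shown in \cite{XHM,DTZ}, and nearly optimal rates from a random start in \cite{WZ}.

With Markov labels, the algorithm has to learn the dynamics along with the centers. The two are easily confused in heavy noise, because a strong signal that switches quickly resembles a weak one that switches slowly. The closest result to ours is by Yang et al.\ \cite{YBW}. They estimate both parameters, but they start in a ball around a true center and need each observation to have a large signal-to-noise ratio. Weak, slowly switching signals have been treated by other procedures \cite{ZW,KN,KaN}, and \cite{LMM} studies inference under more general dependence. In continuous time, the filter, the EM update for the rate and the asymptotics of the maximum likelihood estimator are developed in \cite{Wonham}, \cite{ZD} and \cite{Chig}. We know of no global guarantee without separation in which EM also estimates the transition law.

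This paper gives such a guarantee for the symmetric two-state model in continuous time. We find every stationary point of the population likelihood and the exact basin of attraction of the truth, with no condition on the separation or on either the true or the initial rate. This is a nonlinear counterpart of the uniqueness theorem of \AA str\"om and S\"oderstr\"om \cite{AS} for ARMA likelihoods. We then transfer the result to discrete-time Baum--Welch on a finely sampled record whose duration is nearly linear in the dimension.

Section~\ref{sec:em} derives the sample and population operators. Section~\ref{sec:bounds} states the global convergence theorem and bounds the error of the sample iterates. Section~\ref{sec:init} treats random initialization. The maximum principles and the remaining proofs are in the Appendix (Section~\ref{sec:app}).

\section{EM iterates}\label{sec:em}

We observe a record of duration $T=n\Delta$ through the increments
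\[
Y_k=\Delta X_k\ts+\sqrt{\Delta}\,Z_k,\qquad k=1,\dots,n.
\]
Here $\ts\ne0$, the $Z_k$ are iid $N(0,I_d)$, and $(X_k)$ is an independent stationary Markov chain on $\{-1,1\}$ with flip probability $\ds\Delta>0$. Dividing by $\sqrt\Delta$ gives the model of \cite{YBW,ZW} with centers $\pm\sqrt\Delta\,\ts$. Both coordinates of $\vt^*=(\ts,\ds)$ are unknown.

Given a current value $\vt=(\theta,\delta)$, put $\rho=1-2\delta\Delta$, $\eta_k=\ip{\theta}{Y_k}$ and $\phi(h)=\operatorname{artanh}(\rho\tanh h)$. The forward and backward recursions for half the log odds are
\[
h_k=\phi(h_{k-1})+\eta_k,\qquad h'_k=\phi(h'_{k+1})+\eta_k,\qquad h_0=h'_{n+1}=0.
\]
Write $x_k=\tanh h_k$ and $y_k=\tanh h'_{k+1}$. The fitted posterior mean of $X_k$ is $m_k=\tanh(h_k+\phi(h'_{k+1}))$. Baum--Welch iterates $\hat\vt_{t+1}=\M_n(\hat\vt_t)$, where $\M_n=(M_n,N_n)$ and
\[
M_n=\frac1T\sum_{k=1}^n m_kY_k,\qquad
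N_n=\frac{\delta}{n-1}\sum_{k=1}^{n-1}\frac{1-x_ky_k}{1+\rho x_ky_k}.
\]
Thus $\Delta N_n$ is the posterior fraction of flips. If $\sigma$ is a chain with flip probability $\delta\Delta$, the log likelihood per unit time, relative to pure noise, is
\[
\ell_n(\vt)=\frac1T\log\E_\sigma\exp\Big(\sum_k\sigma_k\eta_k\Big)-\frac{\|\theta\|^2}{2}.
\]
Differentiating shows that
\begin{equation}\label{eq:grad}
M_n=\theta+\nabla_\theta\ell_n,\qquad N_n=\delta+\tfrac{n}{n-1}\,\delta(1-\delta\Delta)\,\partial_\delta\ell_n.
\end{equation}

The population operator arises as $\Delta\to0$ and $T\to\infty$. Set
\[
s=\|\ts\|,\qquad b=\ip{\theta}{\ts},\qquad c=\|\theta\|.
\]
Let $X(t)$ be the stationary chain that flips at rate $\ds$, and let $Z(t)$ be an independent scalar Brownian motion. The fitted filter solves
\begin{equation}\label{eq:sde}
dh=(bX-\delta\sinh 2h)\,dt+c\,dZ.
\end{equation}
Two solutions with the same input approach each other at rate $e^{-2\delta t}$, and there is a unique stationary solution. Let $(X,h)$ have its law, and let $h'$ be a conditionally independent copy of $h$ given $X$. With $x=\tanh h$, $y=\tanh h'$ and $m=\tanh(h+h')=(x+y)/(1+xy)$, define
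\[
\mu=\E Xm,\qquad q=\E m^2,\qquad \alpha=\E Xx,\qquad \beta=\E x^2.
\]
The population operator $\M=(M,N)$ and log likelihood $L$ are
\begin{equation}\label{eq:pop}
M=(1-q)\theta+\mu\ts,\qquad N=\delta\,\E\frac{1-xy}{1+xy},\qquad L=b\alpha-\frac{c^2\beta}{2}.
\end{equation}
The form of $M$ comes from Stein's lemma as in \cite{KB}. That calculation does not need independent labels.

\begin{lemma}\label{lem:limit}
We have $\E M_n=(1-q_n)\theta+\mu_n\ts$, where $q_n$, $\mu_n$ and $\E N_n$ depend on $\vt$ only through $(b,c,\delta)$. On compact subsets of $\R^2\times(0,\infty)$, these three functions have derivatives up to order two that are bounded uniformly in $n$ and small $\Delta$. As $\Delta\to0$ and $T\to\infty$, they converge there in $C^1$ to $q$, $\mu$ and $N$, and $\E\ell_n\to L$. Moreover, $\nabla L=(M-\theta,\,N/\delta-1)$ and
\begin{equation}\label{eq:ascent}
L(\M(\vt))-L(\vt)\ge\tfrac12\|M-\theta\|^2+N\log(N/\delta)-N+\delta.
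\end{equation}
\end{lemma}

We use the norm $|(\theta,\delta)|^2=\|\theta\|^2+\delta^2/\ds$ and write $\varepsilon=\sqrt{d\log n/T}$. Constants $C$ may change from line to line. They depend on $s$, $\ds$ and the fixed parameter ranges under discussion, but never on $d$, $n$ or $\Delta$.

\section{Iteration error bounds}\label{sec:bounds}

Our main result describes the population landscape and dynamics.

\begin{theorem}\label{thm:pop}
Let $d\ge1$, $\ts\neq0$ and $\ds>0$ be arbitrary.
\begin{enumerate}
\item[(i)] The stationary points of $L$ on $\R^d\times(0,\infty)$ are $(\pm\ts,\ds)$ and the points $(0,\delta)$. None of the points $(0,\delta)$ is a local maximum.
\item[(ii)] For every $\delta_0>0$, the iterates of $\M$ from $(\theta_0,\delta_0)$ converge to $(\ts,\ds)$ if $\ip{\theta_0}{\ts}>0$, and to $(-\ts,\ds)$ if $\ip{\theta_0}{\ts}<0$. Otherwise they remain orthogonal to $\ts$.
\end{enumerate}
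\end{theorem}

The proof is in Section~\ref{sec:stab}. It rests on the next proposition, proved in Section~\ref{sec:cal}, which rules out any trade between a wrong rate and a wrong amplitude. Whenever the rate update is at rest, the center update moves radially toward the truth.

\begin{proposition}\label{prop:key}
Suppose that $\theta\ne0$, $\ip{\theta}{\ts}\ge0$ and $N(\theta,\delta)=\delta$. Then either $\ip{\ts-\theta}{\theta}=0$ and $\delta=\ds$, or
\[
\ip{\ts-\theta}{\theta}\,\ip{M-\theta}{\theta}>0.
\]
\end{proposition}

To pass to the sample we follow the scheme of \cite{BWY}, which calls for local contractivity and a uniform deviation bound.

\begin{lemma}\label{lem:contract}
There are $\varrho>0$ and $\gamma<1$, depending only on $(s,\ds)$, such that for $\Delta\le1/C$ and $T\ge C$,
\[
|\E\M_n(\vt)-\vt^*|\le\gamma|\vt-\vt^*|\qquad\text{whenever }|\vt-\vt^*|\le\varrho.
\]
The same inequality holds for $\M$.
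\end{lemma}

\begin{lemma}\label{lem:conc}
Fix $R>0$ and a compact interval $I\subset(0,\infty)$. If $\Delta\le1/C$ and $T\ge Cd\log n$, then with probability at least $1-1/n$,
\[
|\M_n(\theta,\delta)-\E\M_n(\theta,\delta)|\le C\varepsilon\|\theta\|\qquad\text{for all }\|\theta\|\le R,\ \delta\in I,
\]
and the second derivative of $\M_n$ has norm at most $n^6$ on this set.
\end{lemma}

For $r\ge1$, we add a range of rates to the D-shaped region of \cite{KB}:
\[
\D_r=\{(\theta,\delta):\ \ip{\theta}{\ts}\ge s^2/r,\ \ \|\theta\|\le rs,\ \ \ds/r\le\delta\le r\ds\}.
\]
These regions exhaust the basin in Theorem~\ref{thm:pop}. No relation between $r$ and $s$ is needed.

\begin{theorem}\label{thm:sample}
For every $(s,\ds,r)$ there are $C$ and $\gamma<1$ with the following property. If $\Delta\le1/C$ and $T\ge Cd\log n$, then with probability at least $1-1/n$, for all $\hat\vt_0\in\D_r$ and all $t\ge0$,
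\begin{equation}\label{eq:bound}
|\hat\vt_t-\vt^*|\le C\gamma^t+C\sqrt{\frac{d\log n}{T}}.
\end{equation}
\end{theorem}

\begin{proof}
Consider the starting points whose $t$-th population iterate is at distance less than $\varrho/2$ from $\vt^*$. These sets are open. They increase with $t$ by Lemma~\ref{lem:contract}, and they cover $\D_r$ by Theorem~\ref{thm:pop}. By compactness, one time $t_0$ works for all of $\D_r$. Up to that time the population iterates stay in some $\D_{r'}$. By (\ref{eq:pop}) the centers move in the plane of $\theta_0$ and $\ts$, so $t_0$ and $r'$ can be taken from the case $d=2$.

On $\D_{2r'}$ the map $\M$ is Lipschitz with a constant free of $d$. By Lemmas~\ref{lem:limit} and~\ref{lem:conc}, $\sup|\M_n-\M|$ over this set is as small as we please once the constant in the hypotheses is large. Hence the first $t_0$ sample iterates stay in $\D_{2r'}$, and $|\hat\vt_{t_0}-\vt^*|\le\varrho$. From then on,
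\[
|\hat\vt_{t+1}-\vt^*|\le\gamma|\hat\vt_t-\vt^*|+C\varepsilon\le\varrho.
\]
Summing the geometric series gives (\ref{eq:bound}).
\end{proof}

\begin{remark}
In the unit-variance model, (\ref{eq:bound}) estimates the center $\sqrt\Delta\,\ts$ to within $C\sqrt{d\log n/n}$. For $d\geq2$, the minimax error in this regime is at least a constant multiple of $\sqrt{d/(n\log n)}$, even when the flip probability is known \cite[Theorem 2]{ZW}. Each observation has signal-to-noise ratio $s\sqrt\Delta$, which may be arbitrarily small.
\end{remark}

\section{Initialization strategy}\label{sec:init}

In high dimension a random direction is nearly orthogonal to $\ts$, so it does not lie in any fixed $\D_r$. Near the origin, however, EM behaves like the power method and aligns itself. This effect was used for independent labels in \cite{DTZ,WZ}. We have to check that the rate hardly moves in the meantime.

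\begin{proposition}\label{prop:init}
Fix any $\delta_0>0$. Start from $(\hat\theta_0,\delta_0)$, where $\hat\theta_0$ is uniform on the sphere of radius $n^{-15}$ and independent of the data. There is $C=C(s,\ds,\delta_0)$ such that if $\Delta\le1/C$ and $T\ge Cd\log n$, then with probability at least $1-2/n$,
\[
\min_\pm|\hat\vt_t-(\pm\ts,\ds)|\le C\sqrt{\frac{d\log n}{T}}\qquad\text{for all }t\ge C\log n.
\]
\end{proposition}

\begin{proof}
At $\theta=0$ we have $\M_n=(0,\delta)$ and $\partial m_k/\partial\eta_i=\rho^{|i-k|}$. So at $b=c=0$, with $\rho^*=1-2\ds\Delta$, we have $\partial_c\mu_n=0$ and
\[
a_n(\delta):=\partial_b\mu_n=\frac\Delta n\sum_{i,k}(\rho\rho^*)^{|i-k|}\longrightarrow\frac1{\delta+\ds}.
\]
For $\|\theta\|\le1$ and $\delta\in[\delta_0/2,2\delta_0]$, Lemmas~\ref{lem:limit} and~\ref{lem:conc} now give
\begin{equation}\label{eq:small}
\|M_n-\theta-a_n(\delta)\ip{\theta}{\ts}\ts\|\le C(\|\theta\|+\varepsilon)\|\theta\|,\qquad |N_n-\delta|\le C\|\theta\|.
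\end{equation}

First we show alignment. The Jacobian $A$ of $\theta\mapsto M_n(\theta,\delta_0)$ at zero is symmetric and within $C\varepsilon$ of $I_d+a_n(\delta_0)\ts\theta^{*\top}$. Its top eigenvalue $\Lambda$ lies in $[1+1/C,C]$, the others have modulus at most $\Lambda^{1/4}$, and its top unit eigenvector $\ee$ is within $C\varepsilon$ of $\pm\ts/s$. Since $d\le n$, we have $|\ip{\hat\theta_0}{\ee}|\ge n^{-2}\|\hat\theta_0\|$ with probability at least $1-1/n$.

Let $t_1$ be the first time at which $\Lambda^{t_1}\ge n^4$. By Lemma~\ref{lem:conc},
\[
\|M_n-A\theta\|\le Cn^6(\|\theta\|+|\delta-\delta_0|)\|\theta\|.
\]
Induction on $t\le t_1$ then gives
\[
|\hat\delta_t-\delta_0|\le C\Lambda^t\|\hat\theta_0\|,\qquad
\|\hat\theta_t-A^t\hat\theta_0\|\le Cn^6\Lambda^{2t}\|\hat\theta_0\|^2\le\|\hat\theta_0\|.
\]
At time $t_1$, the component along $\ee$ has size at least $(n^2-1)\|\hat\theta_0\|$, and the rest has norm at most $Cn\|\hat\theta_0\|$. After possibly changing the sign of $\ts$, the iterate lies in the convex cone $\{\ip{\theta}{\ts}\ge s\|\theta\|/2\}$.

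Next we show growth. Choose a small constant $\xi>0$. While the iterate is in this cone with norm at most $\xi$, (\ref{eq:small}) shows that its increment is also in the cone and that $\ip{\hat\theta_t}{\ts}$ grows by a factor of at least $1+1/C$. The norms therefore sum to at most $C\xi$, which keeps the rate in $[\delta_0/2,2\delta_0]$. Within $C\log n$ steps the norm enters $[\xi,C\xi]$. The iterate is then in $\D_r$ for some $r=r(s,\ds,\delta_0)$, and Theorem~\ref{thm:sample} applies. One use of Lemma~\ref{lem:conc}, with large enough $R$ and $I$, covers all the stages.
\end{proof}

\begin{remark}
Explicitly, $A=T^{-1}\sum_{i,k}(1-2\delta_0\Delta)^{|i-k|}Y_iY_k^\top$ is a matrix of second moments. The proof shows that one of $(\pm\ee,\delta_0)$ lies in a fixed $\D_r$. So a moment initializer, of the kind suggested in \cite{KB}, is also covered.
\end{remark}

\section{Appendix}\label{sec:app}

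\subsection{Stein's lemma for Markov labels}\label{sec:stein}

Let $\delta\in[\delta_-,\delta_+]$ and $\Delta\le\min\{1,1/(4\delta_+)\}$. For $z\in\R^n$, define the seminorm
\[
B_k(z)=\sum_{j\ge1}e^{-\delta_-j/2}\max\{|z_i+\dots+z_l|:\ i\le l,\ \ |i-k|\le j/\Delta,\ |l-k|\le j/\Delta\}.
\]
Nesting of the windows gives the first inequality below, and Cauchy--Schwarz gives the second:
\begin{equation}\label{eq:env}
B_i(z)\le Ce^{\delta_-|i-k|\Delta/2}B_k(z),\qquad \Delta\sum_kB_k(z)^2\le C\|z\|^2/\Delta.
\end{equation}
If all $|z_i|\le\Delta$, then $B_k(z)\le C$. If $\zeta\sim N(0,I_n)$, the maximal inequality shows that $B_k(\sqrt\Delta\,\zeta)$ has sub-Gaussian norm at most $C$.

\begin{lemma}\label{lem:env}
Regard $h_k$ as a function of $(\eta,\delta)$, and let $\partial_z$ be the derivative in $\eta$ along $z$. Then
\[
|h_k|\le CB_k(\eta),\qquad |\partial_zh_k|\le CB_k(z),\qquad|\partial_\delta h_k|\le C.
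\]
Every second derivative formed from $\partial_z,\partial_{z'},\partial_\delta$ is at most $C(1+B_k(z)+B_k(z'))^2$ in modulus. The same bounds hold for $h'_k$ and $m_k$.
\end{lemma}

\begin{proof}
With $x=\tanh h$, put $\psi=(1-\rho)/(1-\rho^2x^2)\in(0,1]$. Then
\[
0<\phi'\le\rho,\qquad 1-\phi'=(1+\rho x^2)\psi,\qquad\delta\,\partial_\delta\phi=-x\psi.
\]
Also $|\partial_h\psi|\le2\psi$ and $|\delta\,\partial_\delta\psi|\le3\psi$. Hence $\partial_\delta\phi$ and all second derivatives of $\phi$ are bounded by $C(1-\phi')$.

Each derivative of $h_k$ obeys a recursion $\dot h_k=\phi'(h_{k-1})\dot h_{k-1}+f_k$. Thus $\dot h_k=\sum_{i=1}^kw_if_i$, with $w_i=\prod_{l=i}^{k-1}\phi'(h_l)$. The numbers $\pi_0=w_0$ and $\pi_i=w_i-w_{i-1}=(1-\phi'(h_{i-1}))w_i$ form a probability vector, and
\[
\sum_{i\le l}\pi_i=w_l\le e^{-2\delta_-(k-l)\Delta}.
\]
For $\partial_z$ we have $f_i=z_i$. Summation by parts, with $z_0=0$, gives $\sum_i\pi_i(z_i+\dots+z_k)$, whose modulus is at most $CB_k(z)$. Integrating from $\eta=0$ bounds $h_k$. For $\partial_\delta$ we have $|w_if_i|\le C\pi_i$. For second derivatives we have $|w_if_i|\le C\pi_i(1+B_i(z)+B_i(z'))^2$, and (\ref{eq:env}) bounds the sum. The backward recursion is identical, and the chain rule handles $m_k$.
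\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Since $\partial m_k/\partial\eta_k=1-m_k^2$, Stein's lemma gives $\E m_kZ_k=\sqrt\Delta\,\theta\,\E(1-m_k^2)$. This proves the formula for $\E M_n$, with $q_n=n^{-1}\sum\E m_k^2$ and $\mu_n=n^{-1}\sum\E X_km_k$.

Write $\eta=b\Delta X+c\sqrt\Delta\,\zeta$. The summand of $N_n$ and its first two derivatives in $(h_k,h'_{k+1},\delta)$ are at most $Ce^{C|h_k|}$, because $1+\rho x_ky_k\ge e^{-2|h_k|}$. Lemma~\ref{lem:env} and the sub-Gaussian bound give the derivative bounds and uniform integrability.

The map $\phi$ is the time-$\Delta$ flow of $\dot h=-\tilde\delta\sinh2h$, where $e^{-2\tilde\delta\Delta}=\rho$. So $h_k=h(k\Delta)$ for the solution of
\[
h(t)=\sum_{i\Delta\le t}\eta_i-\tilde\delta\int_0^t\sinh2h.
\]
On bounded time intervals the solution is continuous in $\tilde\delta$ and in the input path, for the uniform norm. The initial condition is forgotten at rate $e^{-2\delta_-t}$. As $\Delta\to0$, the input converges in law to that of (\ref{eq:sde}). Since $h_k$ and $h'_{k+1}$ are independent given $X_k$, it follows that $(X_k,h_k,h'_{k+1})$ converges in law to $(X,h,h')$ when $k\Delta$ and $T-k\Delta$ both diverge. This gives pointwise convergence of $q_n$, $\mu_n$ and $\E N_n$. The derivative bounds upgrade it to $C^1$ convergence.

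Next, $T(\ell_n+c^2/2)=\sum_k\log(\cosh\eta_k+\rho x_{k-1}\sinh\eta_k)$. Uniformly in $|z|\le1$,
\[
\log(\cosh\eta+z\sinh\eta)=z\eta+(1-z^2)\eta^2/2+O(|\eta|^3).
\]
Taking expectations shows that $\E\ell_n\to L$, and then (\ref{eq:grad}) identifies $\nabla L$. Finally, take expectations and limits in the usual EM inequality $\ell_n(\vt')-\ell_n(\vt)\ge Q(\vt'|\vt)-Q(\vt|\vt)$. The result is
\[
L(\vt')-L(\vt)\ge\ip{\theta'-\theta}{M}-\tfrac12(\|\theta'\|^2-\|\theta\|^2)+N\log(\delta'/\delta)-\delta'+\delta.
\]
The choice $\vt'=\M(\vt)$ gives (\ref{eq:ascent}).
\end{proof}

\subsection{Calibration of a misspecified filter}\label{sec:cal}

Suppose that $b\ge0$ and $c>0$. We measure the errors in amplitude and rate by
\[
\lambda=\frac b{c^2},\qquad\kappa=\frac{\delta+\ds}{2\delta}>\frac12.
\]
Both equal one at the truth. A change of time unit turns $(b,c,\delta,\ds)$ into $(\lambda,1,\delta/c^2,\ds/c^2)$. It preserves $\kappa$, $N/\delta$ and the law of $(X,h)$, so in this subsection we take $c=1$. Throughout, $x=\tanh h$, $D=1-x^2$ and $F=\delta\sinh2h$ are functions of $h$. They satisfy $x'=D$, $D'=-2xD$ and $FD=2\delta x$.

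The stationary Fokker--Planck equations of (\ref{eq:sde}) form a linear system of ordinary differential equations with smooth coefficients. So, given $X=\pm1$, the variable $h$ has a smooth density $\nu\pm\chi$. By symmetry $\nu$ is even and $\chi$ is odd, and $|\chi|\le\nu$. The sum and difference of the two equations give
\begin{equation}\label{eq:fp}
\tfrac12\nu'=\lambda\chi-F\nu,\qquad J'=-2\ds\chi,\quad\text{where }J=\lambda\nu-F\chi-\tfrac12\chi'.
\end{equation}
The first has been integrated once, and its constant vanishes by oddness. It implies that $0<\nu\le\text{const}\cdot\exp(2\lambda|h|-\delta\cosh2h)$, which justifies all the integrals below. The function $J$ has a limit at infinity, and hence so does $\chi'$. Both limits are zero because $\chi\to0$. We will also use the following consequence of (\ref{eq:fp}):
\begin{equation}\label{eq:Dnu}
(D\nu)'=2D(\lambda\chi-x\nu)-4\delta x\nu.
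\end{equation}

\begin{lemma}\label{lem:chi}
We have $\chi\ge0$ on $(0,\infty)$. If $\lambda>0$, then $\chi\not\equiv0$.
\end{lemma}

\begin{proof}
By (\ref{eq:fp}),
\[
-(\tfrac12\chi'+F\chi)'+2(\lambda^2+\ds)\chi=2\lambda F\nu.
\]
This proves the second claim. Integrate over a maximal subinterval $(h_1,h_2)$ of $(0,\infty)$ on which $\chi<0$. At its ends $F\chi$ vanishes and $\chi'(h_1)\le0\le\chi'(h_2)$, also when $h_2=\infty$. The left side is then negative and the right side is nonnegative, so no such interval exists.
\end{proof}

A correctly specified filter satisfies $\E[X\mid h]=x$. We therefore call
\[
v=\chi-x\nu
\]
the calibration error. Its signs are controlled by an explicit function that is monotone on $(0,\infty)$:
\[
g=4\delta(\lambda-\kappa)-(2\lambda-1)(\lambda-1)D.
\]

\begin{lemma}\label{lem:v}
The following hold on $(0,\infty)$.
\begin{enumerate}
\item[(a)] If $g\le0$ everywhere, then $v\le0$. If $g\ge0$ everywhere, then $v\ge0$. In particular, $v\le0$ when $\lambda\le1/2$ or $1\le\lambda\le\kappa$.
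\item[(b)] If $\lambda>1/2$, there is $h_0\in[0,\infty]$ such that $(\lambda-1)v\le0$ below $h_0$ and $(\lambda-1)v\ge0$ above $h_0$.
\item[(c)] If $v\equiv0$, then $\lambda=\kappa=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Phi=\tfrac12v'+(F+\lambda x)v$. Substitute $\chi=v+x\nu$ into $J$ and eliminate $\nu'$ by (\ref{eq:fp}) to get $J=(\lambda-\tfrac12)D\nu-\Phi$. In particular, $\Phi(\infty)=0$. Differentiating and using (\ref{eq:Dnu}) gives
\begin{equation}\label{eq:v}
-\Phi'+[2\ds+\lambda(2\lambda-1)D]\,v=x\nu g.
\end{equation}
If $v\equiv0$, then $g\equiv0$. Since $\kappa>1/2$, this proves (c).

Let $(h_1,h_2)$ be a maximal subinterval of $(0,\infty)$ on which $v\ne0$. Multiply (\ref{eq:v}) by $x$ and integrate by parts twice:
\[
\int_{h_1}^{h_2}x^2\nu g=-\big[x\Phi\big]_{h_1}^{h_2}+\int_{h_1}^{h_2}\big[(1+2\lambda^2)D+2\delta+2\ds\big]\,xv.
\]
At a finite endpoint, $\Phi=v'/2$. So the boundary term is zero or has the sign of $v$, and the last integral has that sign strictly. Hence every such interval contains a point at which $g$ has the sign of $v$. This proves (a). For $\lambda>1/2$ the function $(\lambda-1)g$ is nondecreasing. An interval with $(\lambda-1)v>0$ therefore cannot precede one with $(\lambda-1)v<0$, which proves (b).
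\end{proof}

The second maximum principle concerns the integrated error
\[
W(h)=\int_h^\infty(\lambda\chi-x\nu).
\]
This function is even and smooth, and it vanishes at infinity.

\begin{lemma}\label{lem:W}
If $\lambda^2\ge\max\{1,\kappa\}$, then $W\ge0$. If $\lambda^2\le\min\{1,\kappa\}$, then $W\le0$. If $\lambda\ne1$, then $W\not\equiv0$.
\end{lemma}

\begin{proof}
Substituting $\lambda\chi=x\nu-W'$ into $J$, and integrating (\ref{eq:Dnu}), we obtain
\begin{align*}
\lambda J&=(\lambda^2-1+\tfrac12D)\nu+(F+x)W'+\tfrac12W'',\\
4\delta\int_h^\infty x\nu&=D\nu+2\int_h^\infty|D'(z)|\,[W(h)-W(z)]\,dz\qquad(h\ge0).
\end{align*}
By (\ref{eq:fp}), $2\ds W=\lambda J-2\ds\int_h^\infty x\nu$. Therefore, for $h\ge0$,
\begin{multline*}
2\ds W-\tfrac12W''-(F+x)W'+\frac\ds\delta\int_h^\infty|D'(z)|\,[W(h)-W(z)]\,dz\\
=\big[(\lambda^2-1)x^2+(\lambda^2-\kappa)D\big]\nu.
\end{multline*}
At a negative global minimum of $W$ the left side is negative. At a positive global maximum it is positive. This proves the first two claims. If $\lambda\neq1$, the right side is nonzero for large $h$, which proves the third.
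\end{proof}

We now express the updates through $v$ and $W$. The pair $(h,h')$ has density $\nu(h)\nu(h')+\chi(h)\chi(h')$. Weighting by $X$ turns this into $\chi(h)\nu(h')+\nu(h)\chi(h')$. Put $u=\chi+x\nu$, which is odd and is positive on $(0,\infty)$. Against symmetric integrands, the density of $(h,h')$ may be replaced by
\begin{equation}\label{eq:split}
(1+xy)\,\nu(h)\nu(h')+v(h)u(h').
\end{equation}
Define
\[
K=\frac{xy}{1-x^2y^2},\qquad P=\frac{(1-x^2)(1-y^2)}{1-x^2y^2}=\frac1{\cosh^2h+\sinh^2h'}.
\]
The parts of $1/(1+xy)$ and $m^2$ that are odd in each variable are $-K$ and $2KP$. For $h>0$, let
\[
U(h)=8\int_0^\infty u(h')K\,dh',\qquad\bar P(h)=\frac8{U(h)}\int_0^\infty u(h')KP\,dh'.
\]
Then $U>0$, and $U/x$ is increasing. In addition, $\bar P$ is decreasing. Indeed, $P$ decreases in both variables. The probability density proportional to $u(h')K$ increases stochastically with $h$, because $K(x_2,y)/K(x_1,y)$ increases in $y$ whenever $x_1<x_2$.

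Apply (\ref{eq:split}) to $2/(1+xy)-1$ and to $m^2$, using $(1+xy)m=x+y$ in the second case. Together with $\mu=2\iint\chi(h)\nu(h')m$ and an integration by parts in $h$, this gives
\begin{align}
N/\delta&=1-\int_0^\infty vU,\label{eq:N}\\
\lambda\mu-q&=2\iint_{\R^2}W(h)\nu(h')(1-m^2)\,dh\,dh'-\int_0^\infty vU\bar P.\label{eq:G}
\end{align}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
The two inner products are $c^2(\lambda-1)$ and $c^2(\lambda\mu-q)$. Assume that $(\lambda,\kappa)\ne(1,1)$. By (\ref{eq:N}), $\int_0^\infty vU=0$. By Lemma~\ref{lem:v}(c), $v$ takes both signs on $(0,\infty)$. Lemma~\ref{lem:v}(a) then shows that $\lambda>1/2$ and that $g$ takes both signs. The formula for $g$ forces
\[
(\lambda-\kappa)(\lambda-1)>0.
\]
Thus either $\lambda^2>\lambda>\max\{1,\kappa\}$ or $\lambda^2<\lambda<\min\{1,\kappa\}$. By Lemma~\ref{lem:W}, the first term in (\ref{eq:G}) has the strict sign of $\lambda-1$.

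For the second term, take $h_0\in(0,\infty)$ from Lemma~\ref{lem:v}(b). Since $\int_0^\infty vU=0$ and $\bar P$ is decreasing,
\[
(\lambda-1)\int_0^\infty vU\bar P=\int_0^\infty(\lambda-1)v\,U\,[\bar P-\bar P(h_0)]\le0.
\]
Hence $(\lambda-1)(\lambda\mu-q)>0$.
\end{proof}

\subsection{Stability of the population iterates}\label{sec:stab}

It remains to prevent the iterates from degenerating: the center might vanish or diverge, and so might the rate. We return to the original time unit and assume that $b>0$.

\begin{lemma}\label{lem:moments}
We have $0<\mu\le2\alpha$ and $1>q\ge\max\{\beta/2,\,2\beta(1-\beta)^2\}$. Also
\[
\alpha\le\frac{b(1-\beta)}{2(\delta+\ds)},\qquad\beta\le\frac{b\alpha+c^2/2}{2\delta},\qquad N-\delta\le\beta(b\alpha+c^2/2).
\]
Finally, $\beta\to1$ as $\delta/c^2\to0$, uniformly in the other parameters.
\end{lemma}

\begin{proof}
Write $m=S(x,y)+S(y,x)$, where $S(x,y)=x(1-y^2)/(1-x^2y^2)$ is odd in $x$ and even in $y$. Note that $|x|(1-y^2)\le|S|\le|x|$. Then
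\[
\mu=2\iint\chi(h)\nu(h')S,\qquad q\ge\iint\nu(h)\nu(h')m^2=2\iint\nu(h)\nu(h')S^2,
\]
where the inequality uses Lemma~\ref{lem:chi}. This gives $0<\mu\le2\alpha$ and $q\ge2\beta(1-\beta)^2$. Restricting to $xy>0$, where $|m|\ge|x|$, gives $q\ge\beta/2$.

It\^o's formula for $Xx$ and for $\log\cosh h$, at stationarity, yields
\[
2(\delta+\ds)\alpha=b(1-\beta)-c^2\,\E XxD,\qquad2\delta\,\E\sinh^2h=b\alpha+\tfrac12c^2(1-\beta).
\]
Since $\E XxD\ge0$ and $x^2\le\sinh^2h$, the bounds on $\alpha$ and $\beta$ follow. The calculation behind (\ref{eq:N}) gives
\[
N-\delta=2\delta\iint[xy\,\nu(h)\nu(h')-\chi(h)\chi(h')]K\le2\delta\beta\,\E\sinh^2h,
\]
because $xyK\le y^2\sinh^2h$.

For the last claim, take $c=1$. By (\ref{eq:fp}) and Lemma~\ref{lem:chi}, $\nu e^{\delta\cosh2h}$ is nondecreasing on $(0,\infty)$. Define $\Gamma>0$ by $\delta\cosh2\Gamma=1$. Comparison with the average of $\nu$ over $[\Gamma/2,\Gamma]$ shows that $\nu\le e/\Gamma$ on $[0,\Gamma/2]$. So $1-\beta\le2e/\Gamma+D(\Gamma/2)$, which tends to zero with $\delta$.
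\end{proof}

\begin{lemma}\label{lem:neg}
If $L(\theta,\delta)\le0$, then $\lambda<\max\{1,\kappa\}$ and $N\ge\delta$.
\end{lemma}

\begin{proof}
The hypothesis says that $\lambda\alpha\le\beta/2$. If $\lambda\ge\max\{1,\kappa\}$, Lemma~\ref{lem:W} would give $\lambda\alpha-\beta=\int WD\ge0$, a contradiction.

If $\lambda\le1/2$ or $1\le\lambda<\kappa$, then $v\le0$ on $(0,\infty)$, and (\ref{eq:N}) gives $N\ge\delta$. Suppose instead that $1/2<\lambda<1$. Then $\alpha<\beta$, which means that $\int_0^\infty vx<0$. By Lemma~\ref{lem:v}(b), $v$ is nonnegative up to some finite $h_0$ and nonpositive afterward. Since $U/x$ is increasing,
\[
\int_0^\infty vU\le(U/x)(h_0)\int_0^\infty vx\le0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pop}]
By symmetry we may assume that $b\ge0$.

(i) By Lemma~\ref{lem:limit}, the stationary points of $L$ are the fixed points of $\M$. Every $(0,\delta)$ is fixed. So is $\vt^*$, because the score has mean zero at the truth. At a fixed point with $\theta\ne0$, Proposition~\ref{prop:key} gives $\lambda=1$ and $\delta=\ds$. Also $q\theta=\mu\ts$ with $q>0$. Taking the inner product with $\theta$ gives $q=\mu$, so $\theta=\ts$. At $\theta=z\ts$ we have $\lambda=1/z$, so Lemma~\ref{lem:neg} gives $L(z\ts,\delta)>0=L(0,\delta)$ for all small $z>0$.

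(ii) If $b=0$, then $h$ is independent of $X$. In that case $\mu=0$, and the hyperplane is invariant. Now let $b_0>0$. Since $q<1$ and $\mu>0$, the angle between $\theta_t$ and $\ts$ never increases. Hence $b_t/c_t\ge b_0/c_0>0$.

The centers are bounded. If $c\ge2s$, then $\lambda\le1/2$, so $\alpha\le\beta$ by Lemma~\ref{lem:v}(a). Lemma~\ref{lem:moments} then gives $\mu\le4q$ and $\|M\|\le(1-q)c+4qs$. If $c<2s$, then $\|M\|\le3s$. Thus $c_t\le\max\{c_0,4s\}$.

We claim that $c_t$ and $\delta_t$ stay in a compact subset of $(0,\infty)$. Suppose first that $L(\vt_t)>0$ for some $t$. By (\ref{eq:ascent}), $L$ stays above a positive constant from then on. Since
\[
L\le b\alpha\le\frac{b^2(1-\beta)}{2(\delta+\ds)},
\]
$c_t$ and $1-\beta_t$ are bounded away from zero, and $\delta_t$ is bounded above. The last part of Lemma~\ref{lem:moments} bounds $\delta_t$ away from zero.

Suppose instead that $L(\vt_t)\le0$ for all $t$. By Lemma~\ref{lem:neg}, $\delta_t$ is nondecreasing and $\lambda_t\le\max\{1,\kappa_0\}$. So $c_t=(b_t/c_t)/\lambda_t$ is bounded away from zero. To bound $\delta_t$ above, use $b\alpha\le c^2\beta/2$ in Lemma~\ref{lem:moments}:
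\[
\beta\le\frac{c^2}{2\delta},\qquad\mu b\le c^2\beta,\qquad\mu^2\le4\alpha^2\le\frac{c^2\beta}{\delta},\qquad N-\delta\le c^2\beta.
\]
Once $\delta$ is large, $\beta$ is small and $q\ge3\beta/2$. Then
\[
\|M\|^2\le c^2(1-q)(1-q+2\beta)+\mu^2s^2\le c^2\Big(1-\beta+\frac{\beta s^2}\delta\Big)\le c^2(1-\beta/2).
\]
From that point on $\delta_t+2c_t^2$ does not increase. This proves the claim.

On this compact set $L$ and $\M$ are continuous, so (\ref{eq:ascent}) shows that every limit point of the iterates is fixed. Such a point has $b>0$. By (i), it equals $\vt^*$.
\end{proof}

\subsection{Contractivity and discussion}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Let $\mathcal I$ and $\mathcal I_c$ be the Fisher informations per unit time of $Y$ and of $(X,Y)$ at $\vt^*$. Then
\[
\mathcal I\preceq\mathcal I_c=\operatorname{diag}\Big(I_d,\ \frac{n-1}{n\ds(1-\ds\Delta)}\Big).
\]
By (\ref{eq:grad}), $\E\M_n$ fixes $\vt^*$, and its Jacobian there is $I-\mathcal I_c^{-1}\mathcal I$. We show that $\mathcal I\succeq I/C$.

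Let $V_j$ be the sum of the $Y_k$ over the $j$-th block of $l_0=\lceil1/\Delta\rceil$ indices. Under the parameter $\vt$, for $l\in\{1,2\}$,
\[
\E_\vt V_jV_{j+l}^\top=f(\delta)\rho^{ll_0}\theta\theta^\top,\qquad f(\delta)=\Delta^2\sum_{i,i'\le l_0}\rho^{i'-i}.
\]
Here $f\rho^{ll_0}\ge1/C$ and $|f'/f|\le C$. The derivative along a unit direction $(\dot\theta,\dot\delta)$ is $f\rho^{ll_0}$ times
\[
\dot\theta\theta^\top+\theta\dot\theta^\top+\Big(\frac{f'}f-\frac{2ll_0\Delta}\rho\Big)\dot\delta\,\theta\theta^\top.
\]
At $\vt^*$ these two matrices cannot both be small. Their difference controls $\dot\delta$, and then either one controls $\dot\theta$. So for some $l$ and some unit vector $\ee$, the mean of $\sum_j\ip{\ee}{V_j}\ip{\ee}{V_{j+l}}$ has directional derivative at least $T/C$ in modulus. The variance of this statistic is at most $CT$, since the blocks mix geometrically and the summands have bounded variance. The Cram\'er--Rao inequality gives $\mathcal I\succeq I/C$.

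The Jacobian therefore has norm at most $1-1/C$ for the inner product $\mathcal I_c$. The associated norm differs from $|\cdot|$ by a factor $1+O(\Delta+1/n)$. By Lemma~\ref{lem:limit}, the second derivative of $\E\M_n$ is bounded near $\vt^*$ independently of $d$. This gives contractivity on a fixed ball, and the claim for $\M$ follows in the limit.
\end{proof}

Continuous time enters through the first equation in (\ref{eq:fp}). It eliminates $\nu'$, which makes the signs of the source terms in Lemmas~\ref{lem:v} and~\ref{lem:W} explicit. We have no such identity at a fixed sampling interval. This is why Theorem~\ref{thm:sample} requires a small $\Delta$, and global convergence with an estimated flip probability at every $\Delta$ is not proved here. Nor do we treat unequal switching rates. The constants in Theorem~\ref{thm:sample} come from compactness, so their dependence on $(s,\ds,r)$ is not explicit.

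\subsection{Concentration of $\M_n$}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Fix $\theta\ne0$, $\delta$ and a unit vector $\ee$. Let $H$ be either $T\ip{\ee}{M_n}$ or $TN_n$, and put $z_i=\ip{\ee}{Y_i}$. The vector $(m_k)$ is the gradient in $\eta$ of $\log\E_\sigma\exp(\sum\sigma_k\eta_k)$. By (\ref{eq:grad}) and the symmetry of second derivatives, the gradient of $H$ in $Y_k$ is
\[
m_k\ee+\theta\,\partial_zm_k\qquad\text{or}\qquad\tfrac n{n-1}\delta(1-\delta\Delta)\,\theta\,\partial_\delta m_k.
\]
By Lemma~\ref{lem:env}, its norm is at most $C\|\theta\|G_k$, where $G_k=1+B_k(z)+B_k(\eta/\|\theta\|)$.

Condition on $X$, and let $2\le p\le T$. The variable $(\Delta\sum G_k^2)^{1/2}$ has mean at most $C\sqrt T$. By (\ref{eq:env}) it is a $C$-Lipschitz function of $Z$, so its $L^p$ norm is at most $C\sqrt T$. The Maurey--Pisier inequality \cite{Pisier} states that $\|H-\E H\|_p\le C\sqrt p\,\big\|\|\nabla H\|\big\|_p$ for a smooth function of a standard Gaussian vector. Here it gives
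\[
\|H-\E[H\mid X]\|_p\le C\|\theta\|\sqrt{pT}.
\]

The bound $\E G_k\le C$ holds for every fixed $X\in[-1,1]^n$. So changing one label changes $\E[H\mid X]$ by at most $C\|\theta\|\Delta$. Two copies of the chain started from different states can be coupled to disagree at no more than $1/(2\ds\Delta)$ indices on average. Revealing the labels in blocks of $\lceil1/\Delta\rceil$ therefore produces a martingale with at most $T+1$ increments, each bounded by $C\|\theta\|$. The inequalities of Azuma and Markov now give
\[
\mathbb P\big(|H-\E H|>C\|\theta\|\sqrt{pT}\big)\le3e^{-p}.
\]

It remains to make this uniform. The derivatives of $\log\E_\sigma\exp(\sum\sigma_k\eta_k)$ up to order three are polynomials in posterior moments of $\sum\sigma_kY_k$ and of the number of flips. They are bounded by $C(n+\sum\|Y_k\|)^3$. Since $d\le T\le n$, we have $\sum\|Y_k\|\le n^2$ except with probability $e^{-n}$. On this event the first two derivatives of $\M_n$ are bounded by $n^6$, and the same bound holds for $\E\M_n$.

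The difference $\M_n-\E\M_n$ vanishes at $\theta=0$. After division by $\|\theta\|$, it is therefore $Cn^6$-Lipschitz in $(\|\theta\|,\theta/\|\theta\|,\delta)$. Take an $n^{-8}$-net of these variables and a $1/2$-net of the unit vectors $\ee$. Together they have at most $e^{Cd\log n}$ points. A union bound, with $p$ a large multiple of $d\log n$, completes the proof.
\end{proof}

\end{document}
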